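# Sharp instrument-strength thresholds for bidirectional causal inference with binary outcomes and nearly normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Shuai and Luo (2026) estimate the causal effects in both directions between two binary outcomes, using two instruments and independent normal errors with equal variances. We determine when the root-$n$ rate survives a small departure from normality. We assume independent standard normal instruments, nonzero stable feedback, equal error variances, and an unknown error density in a small neighbourhood of the normal. Root-$n$ estimation is then possible if and only if a measure of instrument strength exceeds $1/2$. If the errors may be correlated, this measure is the smaller squared canonical correlation between the instruments and the latent variables. It is the smaller of the two latent $R^2$ values if the errors are uncorrelated, and the larger if they are independent. Exchangeable errors need no threshold. Below the first two thresholds, the local minimax exponent equals the measure itself. Below the third, we give polynomial upper and lower bounds that do not match. When the outcomes are recorded in separate samples, independence no longer lowers the threshold and exchangeability no longer identifies the effects.

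**Key words and phrases:** Bidirectional causal inference; Binary outcomes; Instrumental variables; Irregular identification; Minimax lower bound.

## 1. Introduction

Two conditions, such as heart disease and diabetes, may each aggravate the other. When only their presence or absence is recorded, this feedback is commonly modelled by simultaneous equations for two latent variables. With one instrument per equation, the classical probit version identifies the coefficients only up to the unknown latent scales (Mallar, 1977; Maddala, 1983).

Deng, Shuai and Luo (2026), hereafter DSL, fix the relative scale by assuming that the two errors are normal, uncorrelated and of equal variance. They obtain both effects in closed form from two probit regressions. Their sensitivity analysis varies the error covariance matrix and the exclusion restrictions, but keeps normality. Their main text contains no lower bound. It refers to a supplementary discussion of non-Gaussian errors, which we have not seen.

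Normality has two roles in this argument. It determines a latent variance from the centre of a response curve, whereas in general a variance depends on tails that the instruments seldom reach. It also makes uncorrelated errors of equal variance independent and exchangeable. Once normality is relaxed, the assumption of DSL therefore has several inequivalent versions.

The difficulty with tails is known for a single equation. Lewbel (1997) estimates latent moments by inverse weighting. Khan and Tamer (2010) show that such parameters can be irregularly identified, with rates that depend on the relative tails of regressor and error. Ji et al. (2026) compute the exponent of the trimmed estimator under regularly varying tails. For two equations, the closest work is Khan and Nekipelov (2018), who derive information bounds and optimal rates when an *observed* binary outcome enters the other equation. In the model of DSL the feedback is between the *latent* variables, so each outcome carries information about both errors. To our knowledge, no minimax theory is available for this model.

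We give three results, for normal instruments and error densities near the normal. First, we find the exact local minimax exponent when the errors have equal variances, with and without zero correlation. Second, we find the exact root-$n$ threshold under independence, and show that exchangeability removes it. Third, we show that the gains from independence and exchangeability require the two outcomes to be observed jointly.

Section 2 sets out the framework and Section 3 states the rates. Section 4 considers other designs, Section 5 gives numerical examples, and Section 6 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Notation and Framework

### 2.1 Binary bidirectional model

We observe $n$ independent copies of $(Z,W,X,Y)$, where

$$
\begin{aligned}
X^\circ&=\mu_{x0}+\beta_{y\to x}Y^\circ+\mu_{xz}Z+U, & X&=\mathbb I(X^\circ>0),\\
Y^\circ&=\mu_{y0}+\beta_{x\to y}X^\circ+\mu_{yw}W+V, & Y&=\mathbb I(Y^\circ>0).
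\end{aligned}\tag{2.1}
$$

This is the model of DSL without baseline covariates. Write

$$a=\beta_{x\to y},\quad b=\beta_{y\to x},\quad \mu_1=\mu_{xz},\quad \mu_2=\mu_{yw},\quad m=(\mu_{x0},\mu_{y0})^\top,$$

and let $\theta=(a,b,\mu_1,\mu_2,m)$, $D=\operatorname{diag}(\mu_1,\mu_2)$, $\zeta=(Z,W)^\top$ and $e=(U,V)^\top$. The standard normal densities on $\mathbb R$ and $\mathbb R^2$ are $\phi$ and $\phi_2$, and $\Phi$ is the standard normal distribution function.

### 2.2 Assumptions

Fix a reference value $\theta^*$ with $0<|a^*b^*|<1$ and $\mu_1^*\ge\mu_2^*>0$. For nonzero instrument coefficients, the last condition is a labelling convention. The *reference model* has $\theta=\theta^*$ and $e\sim N(0,I_2)$, so it satisfies the normality assumption of DSL.

**Assumption 1 (Instruments).** $\zeta\sim N(0,I_2)$, and $\zeta$ is independent of $e$.

**Assumption 2 (Near normality).** $|\theta-\theta^*|\le\epsilon$. The errors have mean zero and unit variances, and their joint density $f$ satisfies

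$$|\log\{f(x)/\phi_2(x)\}|\le\epsilon(1+|x|^2)\qquad\text{for all }x\in\mathbb R^2.$$

Assumption 1 is the first simulation scenario of DSL. Unit variances are a normalization of equal variances. We always take $\epsilon<1/4$ small enough that $0<|ab|<1$ and $\mu_1,\mu_2>0$ throughout the neighbourhood.

Among the models satisfying both assumptions, we consider four classes:

- $\mathcal P_1(\epsilon)$: no further restriction, so that confounding is allowed;
- $\mathcal P_2(\epsilon)$: $U$ and $V$ are uncorrelated;
- $\mathcal P_3(\epsilon)$: $U$ and $V$ are independent;
- $\mathcal P_4(\epsilon)$: $(U,V)$ and $(V,U)$ have the same law.

Define

$$\operatorname{Risk}_k(n,\epsilon)=\inf_{\hat a}\ \sup_{\mathcal P_k(\epsilon)}E|\hat a-a|.$$

Every statement below also holds with $b$ in place of $a$. We use the following terms for $\mathcal P_k$.

- The effects are *root-$n$ estimable* if $\operatorname{Risk}_k(n,\epsilon)=O(n^{-1/2})$ for some $\epsilon>0$.
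- The *exponent is at least $r$* if, for each $\eta>0$, some $\epsilon>0$ gives $\operatorname{Risk}_k(n,\epsilon)=O(n^{-r+\eta})$.
- The *exponent is at most $r$* if, for all $\epsilon,\eta>0$, we have $\operatorname{Risk}_k(n,\epsilon)\ge n^{-r-\eta}$ for large $n$.

As usual in local minimax theory, estimators may depend on $\theta^*$.

### 2.3 Identification and instrument strength

Let $S=D^{-1}(m+e)$, $\tilde a=a\mu_1/\mu_2$ and $\tilde b=b\mu_2/\mu_1$. Put $\ell_1=(1,\tilde b)^\top$ and $\ell_2=(\tilde a,1)^\top$. Since $1-ab>0$, solving (2.1) gives

$$X=\mathbb I\{\ell_1^\top(\zeta+S)>0\},\qquad Y=\mathbb I\{\ell_2^\top(\zeta+S)>0\}.\tag{2.2}$$

Conditioning on $S$ shows that $E(X\zeta)=E\{\phi(\ell_1^\top S/|\ell_1|)\}\,\ell_1/|\ell_1|$, and similarly for $Y$. This is the familiar property of normal regressors (Brillinger, 1983). With $v_i=\operatorname{var}(S_i)=\mu_i^{-2}$, we obtain

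$$\tilde a=\frac{E(YZ)}{E(YW)},\quad \tilde b=\frac{E(XW)}{E(XZ)},\quad a=\tilde a\sqrt{v_1/v_2},\quad b=\tilde b\sqrt{v_2/v_1}.\tag{2.3}$$

The product $ab=\tilde a\tilde b$ is thus always root-$n$ estimable. The difficulty lies in the ratio $v_1/v_2$.

At $\theta^*$, define

$$\tau_0^2=\mu_2^2,\qquad \tau_Y^2=\frac{a^2\mu_1^2+\mu_2^2}{1+a^2},\qquad \tau_X^2=\frac{\mu_1^2+b^2\mu_2^2}{1+b^2},$$

and let $R_j^2=\tau_j^2/(1+\tau_j^2)$ for $j\in\{0,Y,X\}$. Because $|ab|<1$ and $\mu_1\ge\mu_2$,

$$R_0^2\le R_Y^2\le R_X^2\le\mu_1^2/(1+\mu_1^2).$$

In the reference model, $R_X^2$ and $R_Y^2$ are the fractions of the variances of $X^\circ$ and $Y^\circ$ explained by the instruments. The quantity $R_0^2$ is the smaller squared canonical correlation between $(X^\circ,Y^\circ)$ and $(Z,W)$. In terms of the probit slopes of DSL, $\tau_X^2=\xi_{xz}^2+\xi_{xw}^2$ and $\tau_Y^2=\xi_{yz}^2+\xi_{yw}^2$.

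## 3. Minimax Rates

### 3.1 Restrictions on second moments

**Proposition 1.** *Under Model (2.1) and Assumptions 1–2:*

*(i) In $\mathcal P_1$, the exponent equals $\min(1/2,R_0^2)$. The effects are root-$n$ estimable if and only if $R_0^2>1/2$.*

*(ii) In $\mathcal P_2$, the exponent equals $\min(1/2,R_Y^2)$. The effects are root-$n$ estimable if and only if $R_Y^2>1/2$.*

Part (i) shows that the error correlation, a sensitivity parameter in DSL, need not be specified. The price is that the least informative linear combination of the latent variables sets the rate. In part (ii), the less informative of the two outcomes sets it.

The lower bounds use smooth log-concave densities whose ratio to a normal density tends to one uniformly. Smoothness or log-concavity therefore cannot improve these rates. The same holds for the next result.

### 3.2 Independent errors

**Proposition 2.** *Under Model (2.1) and Assumptions 1–2, the effects are root-$n$ estimable in $\mathcal P_3$ if and only if $R_X^2>1/2$. If $R_X^2<1/2$, the exponent is at least $R_X^2$ and at most*

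$$\bar r=\frac{1+b^{*2}\tau_X^2}{2+b^{*2}+b^{*2}\tau_X^2}<\frac12 .$$

Independence changes the threshold from the smaller latent $R^2$ to the larger one, and it does so through the feedback. The variance $v_1$ can be learned from the part of the plane where $S_2$ is bounded. Since $b\ne0$, the variance $v_2$ then follows from the response curve of $X$. The tails of $V$ never have to be reached through the weaker instrument alone.

### 3.3 Exchangeable errors

**Proposition 3.** *Under Model (2.1) and Assumptions 1–2, the effects are root-$n$ estimable in $\mathcal P_4$ at every reference value, and no faster rate is possible.*

The class $\mathcal P_4$ contains independent and identically distributed errors, and it also allows confounding. Locally, then, symmetry between the errors can replace both normality and zero correlation without loss of rate.

## 4. Sensitivity to the Design

The probit regressions of DSL use the outcomes one at a time. They remain available in the *two-sample design*, which observes $n$ copies of $(Z,W,X)$ and, independently, $n$ copies of $(Z,W,Y)$.

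**Proposition 4.** *Under Model (2.1) and Assumptions 1–2, in the two-sample design:*

*(i) Proposition 1(ii) holds unchanged.*

*(ii) The effects are root-$n$ estimable in $\mathcal P_3$ if and only if $R_Y^2>1/2$.*

*(iii) The effects are not identified in $\mathcal P_1(\epsilon)$ or $\mathcal P_4(\epsilon)$ for any $\epsilon>0$.*

Thus, with independent errors and $R_Y^2\le1/2<R_X^2$, root-$n$ estimation is possible from joint observations and impossible from separate samples. Part (iii) restates the dependence on the error correlation found by DSL.

Their second simulation scenario has bounded instruments, for which our lower-bound constructions give a stronger conclusion.

**Corollary 1.** *Replace the normal law in Assumption 1 by any law with bounded support. Then, even with joint observations, the effects are not identified in $\mathcal P_1(\epsilon)$ or $\mathcal P_2(\epsilon)$ for any $\epsilon>0$.*

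## 5. Numerical Examples

Design A has $a=-1/2$, $b=1/2$, $\mu_1^2=2$ and $\mu_2^2=1/4$. Design B is the first simulation scenario of DSL without its covariate: $a=-0.25$, $b=0.45$ and $\mu_1=\mu_2=0.65/0.75$. Table 1 evaluates Propositions 1–3 for these designs.

**Table 1.** Root-$n$ conditions and local minimax exponents with joint observations.

| Errors with equal variances | Root-$n$ condition | Design A | Design B |
|---|---|---|---|
| Otherwise unrestricted | $R_0^2>1/2$ | $1/5$ | $0.429$ |
| Uncorrelated | $R_Y^2>1/2$ | $3/8$ | $0.429$ |
| Independent | $R_X^2>1/2$ | $1/2$ | between $0.428$ and $0.490$ |
| Exchangeable | none | $1/2$ | $1/2$ |

In Design B, no estimator is uniformly root-$n$ consistent under the first three restrictions, however small the neighbourhood of the normal law.

## 6. Summary

For normal errors with equal variances, zero correlation, independence, and independence with a common law are the same assumption. Near the normal law, and with normal instruments, they lead to three different conditions for root-$n$ estimation. Allowing correlation leads to a fourth.

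We have not determined the exact exponent for independent errors below their threshold. Our estimators are also local, since their tuning uses the reference value. Adaptive tuning, baseline covariates and other instrument laws remain open.

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ or on the member of the class.

### A. Upper bounds

#### A.1 Conventions

Assumption 2 gives $f(x)\le C\exp\{-(1-2\epsilon)|x|^2/2\}$. By dominated convergence, the expectations below tend to their reference values as $\epsilon\to0$, uniformly over the class.

Say that a quantity has *accuracy $s$* if, for every $r\le1/2$ with $r<s$, some $\epsilon>0$ and some estimator give mean absolute error $O(n^{-r})$ uniformly over the class. Accuracy $s>1/2$ implies root-$n$ estimability.

Accuracy $s$ is inherited by a function of finitely many such quantities that is smooth near their reference values. Indeed, we can project the estimates onto a small closed ball on which the function is Lipschitz. By (2.3), $\tilde a$ and $\tilde b$ have accuracy $1$.

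#### A.2 Estimation from one outcome

The first lemma adapts the estimator of Lewbel (1997) and the trimming calculation of Khan and Tamer (2010).

**Lemma A1.** *In $\mathcal P_1$, $\operatorname{var}(\ell_1^\top S)$ has accuracy $R_X^2$ using $(\zeta,X)$ alone, and $\operatorname{var}(\ell_2^\top S)$ has accuracy $R_Y^2$ using $(\zeta,Y)$ alone.*

*Proof.* We treat $X$; the argument for $Y$ is the same. Let $\omega=\ell_1^*/|\ell_1^*|$, and let $\omega_\perp$ be a unit vector orthogonal to it. Write $\ell_1=c_1\omega+c_2\omega_\perp$, so that $c_1>0$ and $c_2=O(\epsilon)$. Put

$$J=-\omega^\top\zeta,\qquad T=(\ell_1^\top S+c_2\omega_\perp^\top\zeta)/c_1 .$$

Then $J\sim N(0,1)$ is independent of $T$, and $X=\mathbb I(T>J)$. Moreover,

$$\operatorname{var}(\ell_1^\top S)=c_1^2\operatorname{var}(T)-c_2^2.$$

As $c_1$ and $c_2$ are affine in $\tilde b$, it suffices to estimate $ET$ and $ET^2$.

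The variable $T$ is affine in $(e,\omega_\perp^\top\zeta)$, and the norm of its coefficient vector tends to $1/\tau_X$ as $\epsilon\to0$. Hence, for any $0<\lambda<\tau_X^2$ and small $\epsilon$,

$$E\{(1+T^2)\mathbb I(|T|\ge t)\}\le Ce^{-\lambda t^2/2},\qquad t\ge0.$$

For $j=1,2$, take the sample mean of

$$G_j=jJ^{j-1}\{X-\mathbb I(J<0)\}\,\mathbb I(|J|\le L)/\phi(J).$$

Its conditional mean given $T$ is the $j$th power of $T$ clipped to $[-L,L]$. The bias is therefore at most $Ce^{-\lambda L^2/2}$. Since $X\ne\mathbb I(J<0)$ implies $|T|\ge|J|$,

$$EG_j^2\le C\int_0^L e^{(1-\lambda)t^2/2}\,dt.$$

If $\tau_X>1$, choose $\lambda>1$ and $L=\infty$, which gives error $O(n^{-1/2})$. Otherwise choose $L^2=2\log n/(1+\lambda)$. The bias and standard deviation are then both $O(n^{-\lambda/(1+\lambda)})$, and $\lambda$ can be arbitrarily close to $\tau_X^2$. ∎

#### A.3 Estimation from the joint table

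Let $d_1,d_2$ satisfy $\ell_i^\top d_j=\mathbb I(i=j)$, and put $M=(1-ab)d_1d_2^\top$. This matrix is a smooth function of $(\tilde a,\tilde b)$. It therefore has a bounded estimator $\hat M$ with mean absolute error $O(n^{-1/2})$.

For $\sigma\in\{-1,1\}^2$, let

$$K_\sigma=\{t_1\sigma_1d_1+t_2\sigma_2d_2:t_1,t_2>0\},\qquad B_\sigma=\mathbb I\{(2X-1,2Y-1)=\sigma\}.$$

By (2.2), $B_\sigma=\mathbb I(\zeta+S\in K_\sigma)$ almost surely. For smooth compactly supported $\psi$ and **any** $\sigma$, we have

$$E\psi(S)=\langle M,EG_\sigma(\psi)\rangle,\qquad G_\sigma(\psi)=\sigma_1\sigma_2B_\sigma\frac{\nabla^2\psi(-\zeta)}{\phi_2(\zeta)},\tag{A.1}$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

To verify this, condition on $S=s$ and substitute $\zeta+s=t_1\sigma_1d_1+t_2\sigma_2d_2$, which has Jacobian $1/(1-ab)$. The conditional mean of $\langle M,G_\sigma(\psi)\rangle$ becomes

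$$\int_0^\infty\!\!\int_0^\infty\partial_{t_1}\partial_{t_2}\,\psi(s-t_1\sigma_1d_1-t_2\sigma_2d_2)\,dt_1dt_2=\psi(s).$$

The next lemma uses the freedom in $\sigma$ to select a rare cell of the table at each location.

**Lemma A2.** *Let $\psi$ be smooth, with $\psi$ and its first two derivatives $O(1+|x|^2)$. In $\mathcal P_1$, $E\psi(S)$ has accuracy $R_0^2$. If $\psi$ vanishes outside a strip $|x_2|\le C$, it has accuracy $\mu_1^{*2}/(1+\mu_1^{*2})$.*

*Proof.* Write $\|x\|=|D^*x|$. Take a smooth partition of unity $\sum_{j\in\mathbb Z^2}\chi(x-j)=1$, with $\chi\ge0$ supported in $[-1,1]^2$. Put $\psi_j=\psi\,\chi(\cdot-j)$.

Set $\tau=\mu_2^*$ in the general case and $\tau=\mu_1^*$ in the strip case. In both cases,

$$|j|^2\le\|j\|^2/\tau^2+C\qquad\text{whenever }\psi_j\not\equiv0.\tag{A.2}$$

Choose $\sigma(j)$ so that $\sigma_i(j)\,j^\top D^{*2}d_i^*\ge0$ for $i=1,2$. Since $d_i=d_i^*+O(\epsilon)$, every $x\in K_{\sigma(j)}$ satisfies $j^\top D^{*2}x\ge-C\epsilon\|j\|\|x\|$. Hence $\|j+x\|\ge(1-C\epsilon)\|j\|$.

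If $-\zeta\in j+[-1,1]^2$ and $B_{\sigma(j)}=1$, it follows that $\|S\|\ge(1-C\epsilon)\|j\|-C$. Given $\eta>0$, for small $\epsilon$ and such $\zeta$ we therefore have

$$\operatorname{pr}(B_{\sigma(j)}=1\mid\zeta)\le Ce^{-(1-\eta)\|j\|^2/2}.\tag{A.3}$$

Let $G=\sum_{\|j\|\le L}G_{\sigma(j)}(\psi_j)$, with sample mean $\bar G$. Estimate $E\psi(S)$ by $\langle\hat M,\bar G\rangle$.

By (A.3), $|EG|\le C$ uniformly in $L$. Replacing $M$ by $\hat M$ thus adds an error of at most $C|\bar G-EG|+C|\hat M-M|$. By (A.1), the bias from truncation is at most

$$E\{|\psi(S)|\,\mathbb I(\|S\|>L-C)\}\le Ce^{-(1-2\eta)L^2/2}.$$

Only a bounded number of terms of $G$ are nonzero at each $\zeta$. So (A.2) and (A.3) give

$$E|G|^2\le C\sum_{\|j\|\le L}\exp\{(\tau^{-2}-1+2\eta)\|j\|^2/2\},$$

where one $\eta$ absorbs the polynomial factors and the factors $e^{C|j|}$.

If $\tau>1$, this sum is bounded for small $\eta$, and $L^2=2\log n$ gives error $O(n^{-1/2})$. If $\tau\le1$, put $s=\tau^2/(1+\tau^2)$ and $L^2=2s\log n$. The bias is then $O(n^{-s+2\eta})$ and the variance of $\bar G$ is $O(n^{-2s+3\eta})$. As $\eta$ is arbitrary, the lemma follows. ∎

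#### A.4 Upper bounds in Propositions 1 and 2

By (2.3), it suffices to estimate $v_1$ and $v_2$.

In $\mathcal P_1$, apply Lemma A2 to $\psi(x)=x_i$ and $\psi(x)=x_i^2$. This gives accuracy $R_0^2$.

In $\mathcal P_2$,

$$\operatorname{var}(\ell_1^\top S)=v_1+\tilde b^2v_2,\qquad \operatorname{var}(\ell_2^\top S)=\tilde a^2v_1+v_2.\tag{A.4}$$

This system has determinant $1-a^2b^2>0$. Lemma A1 gives accuracy $\min(R_X^2,R_Y^2)=R_Y^2$.

In $\mathcal P_3$, fix a smooth, even, compactly supported function $k\ge0$ that is not identically zero. Independence gives

$$ES_1^j=E\{S_1^jk(S_2)\}/Ek(S_2),\qquad j=1,2.$$

By the strip case of Lemma A2, $v_1$ has accuracy $\mu_1^{*2}/(1+\mu_1^{*2})\ge R_X^2$. Since $\tilde b^*\ne0$, Lemma A1 and the first equation of (A.4) then give accuracy $R_X^2$ for $v_2$. ∎

#### A.5 Upper bound in Proposition 3

Let $\tilde S=D^*S-m^*$. Its coordinates are $\tilde S_i=\lambda_ie_i+h_i$, where $\lambda_i=\mu_i^*/\mu_i$ and $h_i=\lambda_im_i-m_i^*$. Define

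$$\vartheta_0=(\gamma_0,h_0),\qquad \gamma_0=\lambda_1/\lambda_2,\qquad h_0=h_1-\gamma_0h_2.$$

Then $(\tilde S_1,\gamma_0\tilde S_2+h_0)=(\lambda_1U+h_1,\lambda_1V+h_1)$ is exchangeable. Also $\sqrt{v_1/v_2}=\gamma_0\mu_2^*/\mu_1^*$, so it suffices to estimate $\vartheta_0$.

With $k$ as in A.4 and $\vartheta=(\gamma,h)$, set

$$\Psi(u,v)=k(u)k(v)\,(v-u,\ v^2-u^2)^\top,\qquad F(\vartheta)=E\Psi(\tilde S_1,\gamma\tilde S_2+h).$$

Antisymmetry of $\Psi$ gives $F(\vartheta_0)=0$.

In the reference model, $\vartheta_0=(1,0)$. Put $w_j=\int v^jk(v)\phi(v)\,dv$. Gaussian integration by parts at this point gives

$$\partial_hF=E(V\Psi)=(w_0w_2,\,0)^\top,\qquad \partial_\gamma F=E\{(V^2-1)\Psi\}=(0,\,w_0w_4-w_2^2)^\top.$$

This Jacobian is nonsingular by the Cauchy–Schwarz inequality.

As $\epsilon\to0$, the Jacobians of $F$ converge to that of the reference model, uniformly near $(1,0)$. Hence there is a closed disc $\mathcal B$ about $(1,0)$ such that, for small $\epsilon$, it contains $\vartheta_0$ and

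$$|F(\vartheta)|\ge c|\vartheta-\vartheta_0|\qquad\text{on }\mathcal B.$$

Estimate each coordinate of $F(\vartheta)$ by (A.1), with $\sigma=(1,1)$ and $\hat M$ in place of $M$. Call the result $\hat F(\vartheta)$. The test functions have a common compact support, so the summands and their first two $\vartheta$-derivatives are uniformly bounded. The Sobolev embedding $H^2(\mathcal B)\subset C(\mathcal B)$ then yields

$$E\sup_{\mathcal B}|\hat F-F|=O(n^{-1/2}).$$

A measurable minimizer $\hat\vartheta$ of $|\hat F|$ over $\mathcal B$ satisfies $c|\hat\vartheta-\vartheta_0|\le2\sup_{\mathcal B}|\hat F-F|$. ∎

### B. Lower bounds

In Sections B and C, we drop the star from the reference value.

#### B.1 Reduction to two models

We use Le Cam's bound (Tsybakov, 2009, Theorem 2.2). Suppose two models have sample Kullback–Leibler divergence at most $\alpha$, and their target values differ by $\Delta$. Then every estimator has mean absolute error at least $e^{-\alpha}\Delta/8$ in one of them.

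First take normal errors and shift $a$ or $b$ by $n^{-1/2}$. The divergence is bounded even if $X^\circ$ and $Y^\circ$ are observed. Thus $\operatorname{Risk}_k(n,\epsilon)\ge cn^{-1/2}$ for every $k$, which completes Proposition 3.

Next suppose that (2.1) holds with error standard deviations $s_1$ and $s_2$. Dividing $X^\circ$ by $s_1$ and $Y^\circ$ by $s_2$ leaves the data unchanged and restores unit variances. It preserves zero correlation and independence, and changes the effects to

$$a'=as_1/s_2,\qquad b'=bs_2/s_1.\tag{B.1}$$

Define

$$p_1=(1,b)^\top,\quad p_2=(a,1)^\top,\quad g_1=(1,-a)^\top,\quad g_2=(-b,1)^\top,$$

and $A=-(m+D\zeta)\sim N(-m,D^2)$. The cell $\sigma$ is observed when $e\in A+\mathcal K_\sigma$, where

$$\mathcal K_\sigma=\{x:\sigma_ip_i^\top x>0,\ i=1,2\}=\{t_1\sigma_1g_1+t_2\sigma_2g_2:t_1,t_2>0\}.$$

Let $\pi_\sigma(z)=\int_{z+\mathcal K_\sigma}\phi_2$. If $y$ lies in the closure of $z+\mathcal K_\sigma$, then $y+\mathcal K_\sigma\subset z+\mathcal K_\sigma$. Integrating over the part of this set within distance one of $y$ gives

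$$\pi_\sigma(z)\ge c\exp(-|y|^2/2-|y|).\tag{B.2}$$

**Lemma B1.** *For $t\ge1$, let $h_t$ have zero integral and zero first moments, with $|h_t|\le e^{t^2/2+Ct}\phi_2$. Suppose that $\Delta_1=\int u^2h_t$ and $\Delta_2=\int v^2h_t$ are distinct and do not depend on $t$. Suppose also that, for some $\kappa<2$,*

$$I(t):=E\sum_\sigma\frac{\big(\int_{A+\mathcal K_\sigma}h_t\big)^2}{\pi_\sigma(A)}\le\exp\{\kappa t^2/2+o(t^2)\}.$$

*If the densities $\phi_2+\delta h_t$ obey the dependence restriction of $\mathcal P_k$, where $k\le3$, then the exponent in $\mathcal P_k$ is at most $1/(2-\kappa)$.*

*Proof.* Put $\delta_t=\exp(-t^2/2-t^{3/2})$ and $f_t=\phi_2+\delta_th_t$. Then $f_t/\phi_2\to1$ uniformly, and the variances under $f_t$ are $1+\delta_t\Delta_i$.

After the rescaling (B.1), the model with density $f_t$ belongs to $\mathcal P_k(\epsilon)$ for large $t$. Both of its effects differ from the reference effects by at least $c\delta_t$.

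The chi-squared divergence of one observation from the reference law is $\delta_t^2I(t)$, and this bounds the Kullback–Leibler divergence. Choose $t^2=2(1+\eta)\log n/(2-\kappa)$. Then $n\delta_t^2I(t)\to0$ and $\delta_t=n^{-(1+\eta)/(2-\kappa)+o(1)}$. Le Cam's bound completes the proof. ∎

In the three constructions below, $\delta_th_t/\phi_2$ tends to zero uniformly with its first two derivatives. Hence $f_t$ is smooth and eventually log-concave, as stated in Section 3.1.

We also use the following fact. If $|\theta'-\theta|\le\epsilon/2$, the class of radius $\epsilon/2$ about $\theta'$ lies inside the class of radius $\epsilon$ about $\theta$. Shrinking $\mu_1$ and $\mu_2$ by a common factor moves a threshold quantity from $1/2$ to below $1/2$. It therefore suffices to disprove root-$n$ estimability strictly below each threshold.

#### B.2 Lower bound in Proposition 1(i)

We may assume $a\ne b$, since a small change in $a$ leaves $R_0^2$ unchanged. Let $\chi$ be a smooth probability density supported in the unit disc. Put

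$$y_t=(0,t)^\top,\qquad h_t=\partial_{g_1}\partial_{g_2}\chi(\cdot-y_t).$$

Integration by parts gives $\int xx^\top h_t=g_1g_2^\top+g_2g_1^\top$. Thus $(\Delta_1,\Delta_2)=(-2b,-2a)$.

Integrating along the two edge directions of the cone gives

$$\int_{z+\mathcal K_\sigma}h_t=\sigma_1\sigma_2(1-ab)\,\chi(z-y_t).$$

This vanishes unless $|z-y_t|\le1$. By (B.2) with $y=z$,

$$I(t)\le Ce^{t^2/2+Ct}\operatorname{pr}(|A-y_t|\le1)\le C\exp\{(1-\tau_0^{-2})t^2/2+Ct\}.$$

Lemma B1 shows that the exponent is at most $1/(1+\tau_0^{-2})=R_0^2$. ∎

#### B.3 Lower bound in Proposition 1(ii)

With the same $\chi$, put

$$y_t=tp_2/|p_2|,\qquad h_t=(\partial_v^2-b^2\partial_u^2)\chi(\cdot-y_t).$$

Then $\int xx^\top h_t=\operatorname{diag}(-2b^2,2)$. The errors remain uncorrelated, and $\Delta_1\ne\Delta_2$.

The differential operator factors as $\partial_{g_2}(\partial_v+b\partial_u)$. Integrating first along $g_2$ shows that $\int_{z+\mathcal K_\sigma}h_t$ is bounded. It also shows that the integral vanishes unless the edge $\{z+s\sigma_1g_1:s\ge0\}$ meets the unit disc about $y_t$.

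If the edge meets that disc, (B.2) gives $\pi_\sigma(z)\ge ce^{-t^2/2-Ct}$. In addition, $p_2^\top g_1=0$ gives $\big|p_2^\top z/|p_2|-t\big|\le1$. The variable $p_2^\top A/|p_2|$ is normal with variance $\tau_Y^2$, so

$$I(t)\le C\exp\{(1-\tau_Y^{-2})t^2/2+Ct\}.$$

Lemma B1 shows that the exponent is at most $R_Y^2$. ∎

*Proof of Corollary 1.* If $\zeta$ is bounded, then $I(t)=0$ for large $t$ in both B.2 and B.3. The two models in the proof of Lemma B1 then have the same observed law and different effects. ∎

#### B.4 Lower bound in Proposition 2

Write $\tau=\tau_X<1$. Let $\chi$ now be a smooth probability density supported in $[-1,1]$, and put

$$h_t(u,v)=\phi(u)\chi''(v-t).$$

The errors remain independent, and $(\Delta_1,\Delta_2)=(0,2)$. This perturbation is visible from every value of the instruments, so bounding $I(t)$ takes more work.

*Step 1: changes in cell probabilities.* Fix $z$ and $\sigma$, and let

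$$H(v)=\int\phi(u)\,\mathbb I\{(u,v)\in z+\mathcal K_\sigma\}\,du.$$

Since $a\ne0$, neither edge of the cone is horizontal. Thus $H$ is Lipschitz. Almost everywhere, $|H'(v)|$ is at most $C\sum\phi(u)$, summed over the boundary points $(u,v)$ of the cone at height $v$.

Integration by parts now shows that either $\int_{z+\mathcal K_\sigma}h_t=0$, or there is a boundary point $x=(u,v)$ with

$$|v-t|\le1,\qquad\Big|\int_{z+\mathcal K_\sigma}h_t\Big|\le C\phi(u).\tag{B.3}$$

The segment $[z,x]$ lies on an edge whose unit normal $p=(p_u,p_v)$ is $p_1/|p_1|$ or $p_2/|p_2|$. For either normal,

$$p^\top D^2p\le\tau^2,\qquad p_v^2\ge b^2/(1+b^2),\tag{B.4}$$

where the second inequality uses $|ab|<1$.

*Step 2: a geometric inequality.* Let $N^2=z^\top D^{-2}z$, and let $\varrho$ be the distance from the origin to $[z,x]$. We claim that

$$\varrho^2\le u^2+\tau^2N^2.\tag{B.5}$$

Let $q=(p^\top z)p$ be the point of the line closest to the origin. By the Cauchy–Schwarz inequality and (B.4), $|q|\le\tau N$. Also $|z_v|\le\mu_2N\le\tau N$. One of the collinear points $q,x,z$ lies between the other two, which gives three cases.

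- If $q\in[z,x]$, then $\varrho=|q|\le\tau N$.
- If $x\in[q,z]$, then $|v|\le\max(|q_v|,|z_v|)\le\tau N$. Hence $\varrho^2\le|x|^2\le u^2+\tau^2N^2$.
- If $z\in[q,x]$, then $|z_u|\le\max(|u|,|q_u|)$. When $|z_u|\le|u|$, we have $\varrho^2\le|z|^2\le u^2+\tau^2N^2$.

It remains to treat the third case when $|u|<|z_u|\le|q_u|$. Here $q\ne0$ and $|z|\ge|q|$, so $z_u^2/|z|^2\le p_u^2$. Since $\mu_1\ge\mu_2$,

$$\frac{N^2}{|z|^2}=\mu_2^{-2}-(\mu_2^{-2}-\mu_1^{-2})\frac{z_u^2}{|z|^2}\ge p^\top D^{-2}p\ge\frac1{p^\top D^2p}\ge\tau^{-2}.$$

Thus $\varrho\le|z|\le\tau N$, and (B.5) holds in every case.

*Step 3: integration.* Put $Q=u^2+(1-\tau^2)N^2$. The density of $A$ at $z$ is at most $Ce^{-N^2/2+CN}$. By (B.2), (B.3) and (B.5), the $\sigma$th integrand of $I(t)$ with respect to $dz$ is at most

$$C\exp(-u^2+\varrho^2/2+\varrho-N^2/2+CN)\le C\exp(-Q/2+C\sqrt Q).\tag{B.6}$$

From $p^\top x=p^\top z$ we get $|p_vv|\le|p_uu|+\tau N$. The Cauchy–Schwarz inequality gives

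$$p_v^2v^2\le Q\{p_u^2+\tau^2/(1-\tau^2)\}.$$

Combining this with (B.3) and (B.4),

$$Q\ge c_0(t-1)^2,\qquad c_0=\frac{b^2(1-\tau^2)}{1+b^2\tau^2}>0.$$

We also have $Q\ge(1-\tau^2)N^2$. For any $\eta\in(0,1/2)$, the right side of (B.6) is therefore at most

$$C_\eta\exp\{-(1-2\eta)c_0(t-1)^2/2-\eta(1-\tau^2)N^2/2\}.$$

Integrating over $z$ gives $I(t)\le\exp\{-c_0t^2/2+o(t^2)\}$. By Lemma B1, the exponent is at most $1/(2+c_0)=\bar r$. ∎

### C. Proof of Proposition 4

*Part (i).* The estimator for $\mathcal P_2$ in A.4 uses each outcome separately. The lower bound carries over because the two samples can be formed from $2n$ joint observations.

*Part (ii).* Sufficiency follows from part (i), since $\mathcal P_3\subset\mathcal P_2$. For necessity, we may assume $\tau_Y<1$, as noted in B.1.

Let $U_0$ and $V_0$ be standard normal. Let $\Xi$ take the values $0,1,-1$ with probabilities $1-\delta,\delta/2,\delta/2$. Take these three variables independent, and compare the errors

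$$(U,V)=(U_0+bt\Xi,\ V_0)\qquad\text{and}\qquad(U,V)=(U_0,\ V_0+t\Xi).$$

Both pairs have independent coordinates. They give the same $U+bV$, so the sample of $(\zeta,X)$ has the same law under both. If $\delta t^2\to0$, then (B.1) shows that each rescaled effect differs between the two models by at least $c\delta t^2$.

Let $J=p_2^\top A/|p_2|$, which is normal with variance $\tau_Y^2$. In the two models,

$$Y=\mathbb I(N_0+t_i\Xi>J)\quad\text{in law},\qquad t_1=|ab|\,t/|p_2|,\quad t_2=t/|p_2|,$$

where $N_0$ is an independent standard normal variable.

The two conditional probabilities of $Y=1$ differ by at most $\delta$. When $|J|\le t_1/2$, they differ by at most $\delta\Phi(-t_1/2)$. The chi-squared divergence of one observation is therefore at most

$$C\delta^2E\left[\frac{e^{-t_1^2/4}+\mathbb I(|J|>t_1/2)}{\Phi(J)\Phi(-J)}\right]\le C\delta^2e^{-c't^2}$$

for some $c'>0$. The last step is Hölder's inequality: since $\tau_Y<1$, the variable $\{\Phi(J)\Phi(-J)\}^{-1}$ has a finite moment of some order above one.

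Choose $t^2=\eta\log n$ and $\delta=n^{-1/2+c'\eta/2}$. The sample divergence is then bounded.

It remains to check Assumption 2. Before rescaling, each density ratio $f/\phi_2$ lies between

$$1-\delta\qquad\text{and}\qquad 1+\delta\exp(Ct^2/\epsilon+\epsilon|x|^2/4).$$

For small $\eta>0$, we have $\delta e^{Ct^2/\epsilon}\to0$. Both rescaled models therefore belong to $\mathcal P_3(\epsilon)$ for large $n$. Le Cam's bound gives risk at least $cn^{-1/2+c'\eta/2}$.

*Part (iii).* As in B.2, we may assume $a\ne b$. For small $\delta\neq0$, take normal errors with covariance matrix

$$I_2+\delta(g_1g_2^\top+g_2g_1^\top).$$

Since $p_1^\top g_2=p_2^\top g_1=0$, the laws of $p_1^\top e$ and $p_2^\top e$ do not depend on $\delta$. Neither, therefore, do the laws of the two samples.

The error variances are $1-2b\delta$ and $1-2a\delta$, so both effects change under (B.1). The rescaled errors are jointly normal with unit variances, and hence exchangeable. For small $\delta$, the rescaled model belongs to $\mathcal P_4(\epsilon)\subset\mathcal P_1(\epsilon)$. ∎
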